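\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\T}{{\mathbb{T}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Momentum of a delay variational problem]{Differentiability of the momentum for a delay variational problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the momentum $p$ of a $C^1$ local minimizer of $\int_0^T F(t,x_t,x'(t))\,dt$, where $x_t$ is the past of $x$ over a time $r<T$ and $F$ is continuously Fr\'echet differentiable in $(x_t,x'(t))$ for the uniform norm. We show that $p'\in L^1$, that $p'\in L^2$ if $F$ is autonomous and quadratic, and that both results are optimal. For a given initial history, $p$ is differentiable everywhere on $(0,T-r)$ for all analytic $F$ if and only if the history, continued by a constant, is the sum of an absolutely convergent Fourier series near each point of $(-r,0]$. For $1<q<\infty$ and a concave modulus $\omega$, we have $p'\in L^q$ for all smooth $F$ and all histories of modulus $O(\omega)$ if and only if $\omega(\delta)^2/\delta\in L^q(0,1)$.
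\end{abstract}
\maketitle

{\bf MSC2020-AMS:} 49N60, 49K21, 42A28, 46G25.

\section{Introduction}
Fix $0<r<T$ and set $X:=C^0([-r,0],\R^n)$. Given a Lagrangian $F:[0,T]\times X\times\R^n\to\R$, a history $\psi\in X$ and a point $\zeta\in\R^n$, we study the local solutions of
\[
(P)\left\{
\begin{array}{cl}
{\rm Minimize} & J(x):=\int_0^T F(t,x_t,x'(t))\,dt\\
{\rm over} & x\in C^0([-r,T],\R^n) \mbox{ of class } C^1 \mbox{ on } [0,T]\\
{\rm with} & x_0=\psi,\quad x(T)=\zeta,
\end{array}
\right.
\]
where $x_t(\theta):=x(t+\theta)$. Blot and Kon\'e \cite{BK} obtained the Euler-Lagrange equation of $(P)$. Let $\mathcal R_n(\mu)$ be the normalized function of bounded variation which represents $\mu\in X^*$, and put
\begin{gather*}
p(t):=D_3F(t,x_t,x'(t)),\qquad L(t):=D_2F(t,x_t,x'(t)),\\
Q(t):=\int_t^{\min\{t+r,T\}}\mathcal R_n(L(s))(t-s)\,ds .
\end{gather*}
Their equation is
\begin{equation}\label{EL}
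\frac{d}{dt}p(t)=\mathcal R_n(L(t))(0)+\frac{d}{dt}Q(t),
\end{equation}
in the sense that the \emph{difference} $p-Q$ is of class $C^1$ and has the indicated derivative. We ask when the two derivatives in \eqref{EL} exist separately, and how large they can be. For $F=\frac12|v|^2+V(\phi)$ the momentum $p$ is $x'$, so the question is whether a minimizer has an acceleration.

There is no difficulty when $F$ depends on $x_t$ through finitely many continuous linear forms, for instance point delays (for these see \cite{Hu}, \cite{KM}). In that case $p$ is Lipschitz, and of class $C^1$ on $(0,T-r)$, for every history (Lemma \ref{lemT}). In the generality of \cite{BK}, however, the higher differentials of $F$ are multilinear forms on $X$ which need not be given by measures. The answer then depends on $\psi$, even for autonomous polynomial Lagrangians. We prove three results.
\begin{itemize}
\item[1.] We always have $p'\in L^1$, and $p'\in L^2$ if $F$ is autonomous and quadratic. Conversely, on $[0,\rho]$ with $\rho<r/2$, every scalar $W^{2,1}$ function is the restriction of the unique minimizer for some history, some end point and some polynomial $V$. Every $W^{2,2}$ function is obtained with a quadratic $V$.
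\item[2.] Equation \eqref{EL} holds term by term at every point of $(0,T-r)$ for all analytic $F$ exactly when $\psi$, continued by a constant, belongs to the Wiener algebra near each point of $(-r,0]$.
\item[3.] For $1<q\le\infty$ we determine the concave moduli of continuity of $\psi$ which force $p'\in L^q$ for all $C^\infty$ Lagrangians. For the H\"older exponent $\alpha$ the condition is $\alpha>\frac12(1-\frac1q)$.
\end{itemize}

We know of no earlier study of these questions; the closest result is \cite[Theorem 3.1]{BK}. Our tools come from harmonic analysis. Multilinear forms on spaces of continuous functions are treated in \cite{MT} and \cite{Bom}, and the link between tensor products of such spaces and the Wiener algebra is due to Varopoulos \cite{Va}. The estimates combine Grothendieck's theorem with Bony's paralinearization \cite{Bo}, written in the Faber-Schauder basis as in \cite{GIP}. The converse in the first result rests on the theorem of de Leeuw, Kahane and Katznelson \cite{LKK}.

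The paper is arranged as follows. Section 2 fixes the notation and collects classical results. Section 3 contains the three theorems and some comments. In Section 4 we estimate the operator which sends $L$ to $p'$. In Section 5 we build Lagrangians from Fourier multipliers. The theorems are proved in Section 6.

\section{Notation and recalled results}
The space $\R^n$ carries the Euclidean norm and is identified with its dual. The space $X$ carries the uniform norm, and the elements of $X^*$ are identified with $\R^n$-valued measures on $[-r,0]$. We write $\|\cdot\|_s$ for the norm of $L^s$, and $H^1:=W^{1,2}$. The letters $C,c$ denote positive constants which may change from line to line.

A \emph{solution} of $(P)$ is a global minimizer. As in \cite{BK}, a \emph{local solution} is a local minimizer for the norm $\sup_{[-r,T]}|x|+\sup_{[0,T]}|x'|$.

A map between Banach spaces is \emph{smooth} if it is $C^\infty$ in the sense of Fr\'echet. It is \emph{analytic} if near each point $z_0$ it equals $\sum_k P_k(z-z_0,\dots,z-z_0)$, with $P_k$ continuous and $k$-linear and $\sum_k\|P_k\|\varrho^k<\infty$ for some $\varrho>0$. A \emph{polynomial} is a finite sum of this kind. When we apply these words to $F$, we assume that $F$ is defined on $\R\times X\times\R^n$.

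We use the circle $\T:=\R/4T\Z$, with $e_k(t):=\exp(i\pi kt/2T)$ and $\hat f(k):=\frac1{4T}\int_\T f\,\overline{e_k}$. The Wiener algebra $A(\T)$ consists of the continuous functions with $\sum_k|\hat f(k)|<\infty$. It contains the algebra $H^1(\T)$. We say that $f$ is \emph{in $A$ near $s$} if each of its components agrees near $s$ with an element of $A(\T)$. This notion does not depend on the period, and a function on $\T$ which is in $A$ near every point belongs to $A(\T)$; see \cite{Kah}.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We put $\omega_j:=\omega(2^{-j})$, so that $\omega_{j+1}\le\omega_j\le2\omega_{j+1}$. A map $f$ has \emph{modulus $O(\omega)$} if $\|f(t)-f(s)\|\le C\omega(|t-s|)$. This holds for every Lipschitz map on a compact interval.

\begin{lemma}\label{lemG}
For each continuous linear $B:X\to X^*$ there is a probability measure $\nu$ on $[-r,0]$ such that
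\[
|\langle B\phi,\varphi\rangle|\le C\|B\|\,\|\phi\|\,\|\varphi\|_{L^2(\nu)}\qquad(\phi,\varphi\in X),
\]
where $C$ depends only on $n$.
\end{lemma}
This follows from Grothendieck's factorization theorem \cite[Section 2]{Pi}, applied on the compact space $[-r,0]\times\{1,\dots,n\}$.

\begin{lemma}\label{lemI}
Let $1<s_0<q<s_1<\infty$ and $(d_j)_{j\ge0}\in\ell^q$. If $\|f_j\|_s\le2^{j(1/q-1/s)}d_j$ for $s=s_0$ and $s=s_1$, then $\|\sum_jf_j\|_q\le C\|(d_j)\|_{\ell^q}$.
\end{lemma}
This is the identity $(L^{s_0},L^{s_1})_{\vartheta,q}=L^q$, where $1/q=(1-\vartheta)/s_0+\vartheta/s_1$, written with the discrete $J$-method at the points $2^{-j(1/s_0-1/s_1)}$; see \cite[Chapters 3 and 5]{BL}.

The next lemma is a localized form of the theorem of \cite{LKK}. The first half of its proof is the argument of Nazarov \cite{Na}.

\begin{lemma}\label{lemN}
Let $I$ be an open interval of $\T$ and let $w\in\ell^2(\Z)$ be even and positive. There is a real continuous function $\Psi$ with $\supp\Psi\subset I$ and $|\hat\Psi(k)|\ge w_k$ for all $k$.
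\end{lemma}
\begin{proof}
We first find a bounded $\Psi$, supported in a given nondegenerate compact interval $I_0\subset I$. The functions $\varphi_k:=\operatorname{Re}e_k$ satisfy $\inf_k\int_{I_0}|\varphi_k|>0$, and the sums $f=\sum_{k=0}^N\epsilon_kw_k\varphi_k$, $\epsilon_k=\pm1$, are bounded in $L^2(I_0)$ uniformly in $N$ and in the signs. Let $\Phi$ be a primitive of $\arctan$, and choose the signs which maximize $\int_{I_0}\Phi(f)$. We compare $f$ with $f^{(k)}:=f-2\epsilon_kw_k\varphi_k$. Taylor's formula gives
\[
0\ge-2\epsilon_kw_k\int_{I_0}\varphi_k\arctan f+2w_k^2\int_{I_0}\frac{\varphi_k^2}{1+f^2+(f^{(k)})^2}.
\]
By the Cauchy-Schwarz inequality, the last integral is at least a constant $c>0$ independent of $k$ and $N$. Hence $|\int_{I_0}\varphi_k\arctan f|\ge cw_k$ for $0\le k\le N$. A multiple of a weak$^*$ cluster point of $1_{I_0}\arctan f$, as $N\to\infty$, is the bounded function that we want.

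Now choose $N_j\uparrow\infty$ with $\sum_{|k|>N_j}w_k^2\le8^{-j}$ for $j\ge1$. Let $\pi_j\ge0$ be an even triangular function with $\hat\pi_j(0)=1$, so narrow that $\hat\pi_j(k)\ge1/2$ for $|k|\le N_{j+1}$. All its Fourier coefficients are nonnegative. Then $\Pi:=\sum_{j\geq1}2^{-j}\pi_j$ is integrable and $w/\hat\Pi\in\ell^2$, and we may assume that $I_0+\supp\Pi\subset I$. We apply the first part to $w/\hat\Pi$ and convolve the result with $\Pi/4T$. This gives a continuous function with the required properties.
\end{proof}

\section{The main results}
We shall use the following conditions. The first one gathers the assumptions of \cite{BK}. We denote by $\tilde\psi$ the extension of $\psi$ by the constant $\psi(0)$ to $[0,\infty)$.
\begin{itemize}
\item[(A)] $F$ is continuous, and the partial Fr\'echet differentials $D_2F$ and $D_3F$ exist and are continuous on $[0,T]\times X\times\R^n$.
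\item[(W)] $\tilde\psi$ is in $A$ near every point of $(-r,0]$.
\item[(M$_q$)] $\int_0^1(\omega(\delta)^2/\delta)^q\,d\delta<\infty$, where $1<q<\infty$.
\item[(M$_\infty$)] $\int_0^1\omega(\delta)\,\delta^{-3/2}\,d\delta<\infty$.
\end{itemize}
We say that $(P)$ has the \emph{potential} $V:X\to\R$ when $F(t,\phi,v)=\frac12|v|^2+V(\phi)$. Such a problem is autonomous, and $p=x'$.

\begin{theorem}\label{th1}
\begin{itemize}
\item[(i)] Under {\rm (A)}, for every local solution, $p$ and $Q$ are absolutely continuous on $[0,T]$, and \eqref{EL} holds term by term almost everywhere.
\item[(ii)] If $F$ is a polynomial of degree at most $2$ which does not depend on $t$, then $p'\in L^2(0,T)$.
\item[(iii)] Let $n=1$, $0<\rho<r/2$ and $u\in W^{2,1}(0,\rho)$. There are $\psi$, $\zeta$ and a polynomial potential of degree at most $6$ such that $(P)$ has exactly one solution, and this solution equals $u$ on $[0,\rho]$. If $u\in W^{2,2}(0,\rho)$, degree $2$ suffices. For every $u\in W^{2,1}(0,\rho)$, degree $3$ suffices to obtain $u$ as the restriction of a strict local solution.
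\end{itemize}
\end{theorem}

\begin{theorem}\label{th2}
For $\psi\in X$ the following assertions are equivalent.
\begin{itemize}
\item[(i)] $\psi$ satisfies {\rm (W)}.
\item[(ii)] For every analytic $F$, every $\zeta$ and every local solution, $p$ is of class $C^1$ on $(0,T-r)$ and Lipschitz on each compact subinterval of $(0,T]$.
\item[(iii)] For every $\zeta$ and every polynomial potential of degree at most $2$ such that $(P)$ has exactly one solution, this solution is twice differentiable at each point of $(0,T-r)$.
\end{itemize}
In {\rm (ii)} the word ``analytic'' cannot be replaced by ``smooth''.
\end{theorem}

\begin{theorem}\label{th3}
Let $\omega$ be a modulus and let $1<q\le\infty$.
\begin{itemize}
\item[(i)] Assume {\rm (M$_q$)}. If $F$ is smooth and $\psi$ has modulus $O(\omega)$, then $p'\in L^q(0,T)$ for every local solution. When $q=\infty$, $p$ is also of class $C^1$ on $(0,T-r)$.
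\item[(ii)] Assume that {\rm (M$_q$)} fails, and let $n=1$. There are a history of modulus $O(\omega)$ and a polynomial potential of degree $6$ such that, for every $\zeta$, $(P)$ has a solution and no local solution satisfies $x''\in L^q(0,T)$.
\end{itemize}
\end{theorem}

The words ``almost everywhere'' in Theorem \ref{th1} are needed even for quadratic problems. Given a null set $E\subset(0,\rho)$, take open sets $O_j\supset E$ of measure at most $4^{-j}$, and take $u''=\sum_j1_{O_j}\in L^2$. The momentum of the solution given by (iii) has no finite derivative at any point of $E$. The restriction $\rho<r/2$ comes from our construction, and we do not claim that it is the best one.

The interval $(0,T-r)$ in Theorem \ref{th2} cannot be extended to the right: for $n=1$ and $V(\phi)=\phi(-r)$ we have $x''=1_{(0,T-r)}$.

Condition (M$_\infty$) is Bernstein's condition for the absolute convergence of a Fourier series \cite{Kah}. Condition (M$_q$) has the form of Ul'yanov's condition \cite{Ul} for a function with a given $L^1$ modulus of continuity to lie in $L^q$, but with $\omega^2$ in place of $\omega$. Setting
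\[
\sigma:=\tfrac12(1-\tfrac1q),\qquad c_j:=2^{j\sigma}\omega_j\quad(j\geq0),
\]
and cutting $(0,1)$ into dyadic intervals, we see that
\begin{equation}\label{dyadic}
({\rm M}_q)\iff(c_j)\in\ell^{2q}\quad(q<\infty),\qquad({\rm M}_\infty)\iff(c_j)\in\ell^1.
\end{equation}

\section{An operator and its estimates}
In this section, scalar functions on $[0,T]$ are extended by zero to $\R$. The convolution formula below is familiar from the linear theory of retarded equations; see for instance \cite{DM}.

\begin{lemma}\label{lemT}
For each continuous $Z:[0,T]\to X^*$ there is a unique $\cT Z\in L^1(\R,\R^n)$ such that
\begin{equation}\label{defT}
\int_\R\cT Z\cdot h=\int_0^T\langle Z(t),h_t\rangle\,dt\qquad(h\in C^0_c(\R,\R^n)),
\end{equation}
and $\|\cT Z\|_1\le\int_0^T\|Z(t)\|\,dt$. Moreover the following assertions hold.
\begin{itemize}
\item[(i)] If $a\in C^0([0,T],\R)$ and $\mu\in X^*$, then $\cT(a\mu)(\tau)=\int a(\tau-\theta)\,d\mu(\theta)$. This function is continuous on $(0,T-r)$, and $\|\cT(a\mu)\|_s\le\|a\|_s\|\mu\|$ for $1\le s\le\infty$.
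\item[(ii)] If $Z=0$ on $[\tau_0,T]$, then $\cT Z=0$ on $(\tau_0,\infty)$.
\item[(iii)] Under {\rm (A)}, the momentum of a local solution is absolutely continuous, and $p'=\cT L$ on $(0,T)$.
\end{itemize}
\end{lemma}
\begin{proof}
The right side of \eqref{defT} defines a measure of total variation at most $\int_0^T\|Z\|$. When $Z=a\mu$, Fubini's theorem shows that this measure has the density given in (i). The norm estimate is Young's inequality, and the continuity holds because $\tau-\theta\in(0,T)$ for $\tau\in(0,T-r)$ and $\theta\in[-r,0]$.

A general $Z$ is the uniform limit of its piecewise affine interpolants, which are finite sums of terms $a\mu$. Since $L^1$ is closed in the space of measures, $\cT Z$ exists. Assertion (ii) follows from \eqref{defT}.

At a local solution the first variation vanishes. By \cite[Lemma 5.3]{BK} this gives $\int_0^T(\langle L(t),h_t\rangle+p\cdot h')\,dt=0$ for $h\in C_c^\infty((0,T),\R^n)$. As $p$ is continuous, (iii) follows.
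\end{proof}

\begin{lemma}\label{lemB}
Let $B:X\to X^*$ be linear and continuous, and let $H\subset[0,T]$ be an interval. Let $z=\sum_{k=1}^Na_k\phi_k$, where $\phi_k\in X$, $\|\phi_k\|\le M$, and the $a_k\in C^0([0,T],\R)$ vanish outside $H$ and satisfy $\sum_k|a_k|\le1$. Then $f:=\cT(Bz)$ satisfies
\[
\|f\|_1\le\|B\|M|H|,\qquad\|f\|_2\le C\|B\|M|H|^{1/2},\qquad\|f\|_\infty\le C\|B\|MN^{1/2},
\]
where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
The first estimate is in Lemma \ref{lemT}. Let $\nu$ be given by Lemma \ref{lemG}. Since $\int_\R\|h_t\|_{L^2(\nu)}^2dt=\|h\|_2^2$, we have
\[
\Big|\int f\cdot h\Big|\le C\|B\|M\int_H\|h_t\|_{L^2(\nu)}\,dt\le C\|B\|M|H|^{1/2}\|h\|_2,
\]
which is the second estimate. Lemma \ref{lemG} also gives $B\phi_k=g_k\nu$ with $\|g_k\|_{L^2(\nu)}\le C\|B\|M$. Therefore
\[
|f(\tau)|=\Big|\int\sum_ka_k(\tau-\theta)g_k(\theta)\,d\nu(\theta)\Big|\le\int\max_k|g_k|\,d\nu\le\Big(\sum_k\|g_k\|^2_{L^2(\nu)}\Big)^{1/2},
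\]
which gives the third one.
\end{proof}

We now come to the main estimate. For a convex compact set $\mathcal C\subset X$ and a map $G:X\to X^*$ of class $C^2$, we put $\|G\|_{\mathcal C}:=\sup_{\mathcal C}(\|G\|+\|DG\|+\|D^2G\|)$.

\begin{proposition}\label{propmain}
Let $1<q\le\infty$, assume {\rm (M$_q$)}, and let $\gamma:[0,T]\to\mathcal C$ have modulus $O(\omega)$. For all $G$ of class $C^2$ and all $b\in C^0([0,T],[-1,1])$ we have
\[
\|\cT(b\,G\circ\gamma)\|_q\le C\|G\|_{\mathcal C},
\]
with $C$ independent of $G$ and $b$. When $q=\infty$, $\cT(b\,G\circ\gamma)$ is continuous on $(0,T-r)$.
\end{proposition}
\begin{proof}
We may assume that $\|G\|_{\mathcal C}\le1$. Put $Z:=G\circ\gamma$.

\emph{Step 1: decomposition.} Let $\mathcal I_j$ be the family of the $2^j$ dyadic subintervals of $[0,T]$ of length $2^{-j}T$. For $I=[t',t'']\in\mathcal I_j$, let $t_I$ be its midpoint, let $\Lambda_I$ be the triangular function with support $I$ and $\Lambda_I(t_I)=1$, and put $\Delta_IZ:=Z(t_I)-\frac12(Z(t')+Z(t''))$. If $Z_{\rm aff}$ is the affine map which agrees with $Z$ at $0$ and $T$, then
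\[
Z=Z_{\rm aff}+\sum_{j\ge0}\sum_{I\in\mathcal I_j}\Lambda_I\Delta_IZ .
\]
The convergence is uniform, since the partial sums are piecewise affine interpolants of $Z$. By Taylor's formula in $\mathcal C$, for $I\in\mathcal I_j$,
\[
\Delta_IZ=DG(\gamma(t_I))\Delta_I\gamma+R_I,\qquad\|\Delta_I\gamma\|\le C\omega_j,\qquad\|R_I\|\le C\omega_j^2 .
\]
For $H\in\mathcal I_i$ with $i\ge1$, let $H'\in\mathcal I_{i-1}$ contain $H$, and put
\[
B_H:=DG(\gamma(t_H))-DG(\gamma(t_{H'})).
\]
Put also $B_{[0,T]}:=DG(\gamma(T/2))$. Then $\|B_H\|\le C\omega_i$ for all $i\ge0$ and $H\in\mathcal I_i$, and $DG(\gamma(t_I))=\sum_{H\supset I}B_H$. Thus, with convergence in $L^1$,
\[
\cT(bZ)=\cT(bZ_{\rm aff})+\sum_{j\ge0}f_j,\qquad f_j:=E_j+\sum_{i=0}^jf_{ij},
\]
where
\[
E_j:=\sum_{I\in\mathcal I_j}\cT(b\Lambda_IR_I),\qquad
f_{ij}:=\sum_{H\in\mathcal I_i}\cT\Big(B_H\sum_{I\in\mathcal I_j,\ I\subset H}b\Lambda_I\Delta_I\gamma\Big).
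\]
Lemma \ref{lemT}(i) takes care of $\cT(bZ_{\rm aff})$.

\emph{Step 2: estimate at one scale.} For $1\le s\le\infty$ put $\beta:=1-1/s$ and $\beta_*:=\min\{\beta,1/2\}$. Lemma \ref{lemT}(i) gives $\|E_j\|_s\le C2^{j\beta}\omega_j^2$. We apply Lemma \ref{lemB}, with $N=2^{j-i}$, to each of the $2^i$ terms of $f_{ij}$, and obtain
\[
\|f_{ij}\|_1\le C\omega_i\omega_j,\qquad\|f_{ij}\|_2\le C2^{i/2}\omega_i\omega_j,\qquad\|f_{ij}\|_\infty\le C2^{(i+j)/2}\omega_i\omega_j .
\]
By H\"older's inequality, used separately for $s\le2$ and $s\ge2$, we get $\|f_{ij}\|_s\le C2^{j\beta-(j-i)\beta_*}\omega_i\omega_j$. Hence
\begin{equation}\label{scale}
\|f_j\|_s\le C\,2^{j\beta}\omega_j\sum_{i=0}^j2^{-(j-i)\beta_*}\omega_i .
\end{equation}

\emph{Step 3: summation.} If $q=\infty$, then \eqref{scale} and \eqref{dyadic} give $\sum_j\|f_j\|_\infty\le C(\sum_jc_j)^2<\infty$. Each $f_j$ is continuous on $(0,T-r)$ by Lemma \ref{lemT}(i), and so is the sum.

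Let $q<\infty$. For $s=q$ we have $\beta_*=\min\{2\sigma,1/2\}>\sigma$. So there are $\epsilon>0$ and $1<s_0<q<s_1<\infty$ such that $\beta_*\ge\sigma+\epsilon$ for $s=s_0$ and $s=s_1$. Since $\beta-2\sigma=1/q-1/s$, for these two exponents \eqref{scale} yields
\[
\|f_j\|_s\le C2^{j(1/q-1/s)}d_j,\qquad d_j:=c_j\sum_{i=0}^j2^{-\epsilon(j-i)}c_i .
\]
By \eqref{dyadic}, $(d_j)$ is the product of two sequences of $\ell^{2q}$, so it lies in $\ell^q$. We conclude by Lemma \ref{lemI}.
\end{proof}

\section{Potentials built on Fourier multipliers}
In this section $n=1$. We fix $\eta\in(0,r)$, a real function $\chi\in C_c^\infty((0,r-\eta))$, and a real function $\kappa\in C_c^\infty((-\eta,0))$ of integral $1$. We put
\[
K(\tau):=\int_0^T\kappa(\tau-t)\,dt .
\]
Then $K\in C_c^\infty((-\eta,T))$ and $K=1$ on $[0,T-\eta]$. We regard these functions as functions on $\T$.

Let $\mathcal M$ be the real Banach space of the bounded complex sequences $m$ on $\Z$ with $m(-k)=\overline{m(k)}$. For $m\in\mathcal M$ and $f\in L^2(\T)$ we define
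\[
S_mf:=\sum_k(m*\hat\chi)(k)\hat f(k)e_k,
\]
and we denote by $S_m^*$ the adjoint operator.

\begin{lemma}\label{lemS}
\begin{itemize}
\item[(i)] $S_m$ and $S_m^*$ preserve real functions, and their norms on $L^2(\T)$ and on $H^1(\T)$ are at most $C\|m\|_\infty$.
\item[(ii)] $\supp S_mf\subset\supp f+\supp\chi$ and $\supp S_m^*f\subset\supp f-\supp\chi$. In particular $S_m^*f=0$ on $(0,T)$ when $\supp f\subset[-r,0]$.
\item[(iii)] If $U$ is an interval and $\chi=1$ near $\overline U-\supp f$, then $S_mf=\sum_km(k)\hat f(k)e_k$ on $U$.
\end{itemize}
\end{lemma}
\begin{proof}
Assertion (i) holds since $\chi$ is real and $\hat\chi\in\ell^1$. Let $D$ be the distribution $\frac1{4T}\sum_km(k)e_k$. Then $S_m$ is the convolution with $\chi D$, and $S_m^*$ is the convolution with the reflected distribution. This gives (ii). The two sides in (iii) differ by the convolution of $f$ with $(1-\chi)D$, which vanishes on $U$.
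\end{proof}

We let $S_m$ act on the elements of $X$ by extending them by zero. For $m,m'\in\mathcal M$ and $\Gamma\in C^\infty(\R,\R)$ we define
\[
V_m^\Gamma(\phi):=\int_{-\eta}^0\kappa\,\phi\,S_m(\Gamma\circ\phi),\qquad
V_{m,m'}(\phi):=\int_{-\eta}^0\kappa\,\phi\,(S_m\phi)(S_{m'}\phi).
\]
We write $V_m$ for $V_m^\Gamma$ when $\Gamma$ is the identity.

\begin{lemma}\label{lemV}
The function $V_m^\Gamma$ is smooth, $V_m$ is a continuous quadratic form, and $V_{m,m'}$ is a continuous cubic form. For every real continuous $x$ on $\T$,
\[
\int_0^TV_m^\Gamma(x_t)\,dt=\int_\T Kx\,S_m(\Gamma\circ x),\qquad
\int_0^TV_{m,m'}(x_t)\,dt=\int_\T Kx\,(S_mx)(S_{m'}x).
\]
\end{lemma}
\begin{proof}
The first assertions follow from the continuity of $S_m:X\to L^2(\T)$ and from the smoothness of $\phi\mapsto\Gamma\circ\phi$ on $X$. By Lemma \ref{lemS}(ii), the restriction of $S_mf$ to $(-\eta,0)$ depends only on the restriction of $f$ to $(-r,0)$. Since $S_m$ commutes with translations, $S_m(x_t)=(S_mx)(t+\cdot)$ on $(-\eta,0)$, and likewise for $\Gamma\circ x$. The formulas now follow from Fubini's theorem.
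\end{proof}

\begin{lemma}\label{lemE}
Let $W\in C^1(X,\R)$. Problem $(P)$ has a solution, for all $\psi$ and $\zeta$, in each of the following cases.
\begin{itemize}
\item[(a)] The potential is $W$, and $|W(\phi)|\le C+\|\phi\|^2/(8T^2)$.
\item[(b)] The potential is $W(\phi)+\phi(0)^6$, and $|W(\phi)|\le C(1+\|\phi\|^3)$.
\end{itemize}
\end{lemma}
\begin{proof}
We first allow $x$ to be only $H^1$ on $[0,T]$. With the supremum taken over $[-r,T]$, we have
\[
\|x\|_\infty^2\le2\|\psi\|^2+2T\int_0^Tx'^2,\qquad\|x\|_\infty^4\le\|\psi\|^4+2\int_0^T(x'^2+x^6).
\]
So in both cases a minimizing sequence is bounded in $H^1(0,T)$. A subsequence converges weakly and uniformly, and its limit $x$ is a minimizer. The first variation gives $x''=\cT L\in L^1(0,T)$. Hence $x$ is $C^1$ on $[0,T]$ and solves $(P)$.
\end{proof}

\begin{lemma}\label{lemU}
Let $z$ be real and continuous on $\T$, and assume that $\chi\,z(\tau-\cdot)\notin A(\T)$. Then there is $m\in\mathcal M$ such that $\delta^{-1}\int_\tau^{\tau+\delta}S_mz$ is unbounded as $\delta\downarrow0$.
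\end{lemma}
\begin{proof}
The functions $z_\delta(t):=\delta^{-1}\int_t^{t+\delta}z$ and $w_\delta:=\chi\,z_\delta(\tau-\cdot)$ are real and $C^1$, and
\[
\frac1\delta\int_\tau^{\tau+\delta}S_mz=(S_mz_\delta)(\tau)=\sum_km(k)\hat w_\delta(-k).
\]
This linear form on $\mathcal M$ has norm $\sum_k|\hat w_\delta(k)|$. If the conclusion were false, the Banach-Steinhaus theorem would bound these norms along a sequence $\delta\to0$. Fatou's lemma would then give $\chi\,z(\tau-\cdot)\in A(\T)$.
\end{proof}

\section{Proof of the main results}
Let $\mathcal H:=\{y\in H^1(0,T):y(0)=0\}$. We embed $\mathcal H$ in $H^1(\T)$ by setting $y(t):=y(2T-t)$ on $[T,2T]$ and $y:=0$ on $[-2T,0]$.

\subsection*{Proof of Theorem \ref{th1}}
Assertion (i) follows from Lemma \ref{lemT}(iii) and \cite[Theorem 3.1]{BK}, which was recalled in \eqref{EL}.

In (ii) we have $L(t)=\mu_0+\sum_{k=1}^n(x^k)'(t)\mu_k+Bx_t$, where the $x^k$ are the components of $x$, $\mu_k\in X^*$, and $B:X\to X^*$ is linear and continuous. By Lemma \ref{lemT}(i), the terms which contain the $\mu_k$ contribute a bounded function to $p'$. By Lemma \ref{lemG},
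\[
\Big|\int_0^T\langle Bx_t,h_t\rangle\,dt\Big|\le C\|B\|\,\|x\|_\infty T^{1/2}\|h\|_2,
\]
so the last term contributes a function of $L^2$. It remains to prove (iii).

\emph{Step 1: the data.} We may assume that $u(0)=0$, since adding a constant to $\psi$ and $\zeta$ and translating the potential does not change its degree. Write
\[
u''=f_0+f_1f_2\quad\mbox{on }(0,\rho),
\]
with real $f_i\in L^2(\T)$. If $u\in W^{2,2}$ we take $f_1=f_2=0$. Put
\[
w_k:=|\hat f_0(k)|+|\hat f_1(k)|+|\hat f_2(k)|+(1+|k|)^{-1}.
\]
Let $Y$ be the Banach space of the real $g\in L^2(\T)$ such that $\|g\|_Y:=\sup_k|\hat g(k)|/w_k$ is finite. It contains the $f_i$, and the real space $H^1(\T)$ embeds continuously in it.

Choose $\eta>0$ with $\rho+2\eta<r/2$. Lemma \ref{lemN} gives a continuous $\Psi$, supported in $(-r/2,-r/2+\eta)$, with $|\hat\Psi|\ge w$. Choose $\chi\in C_c^\infty((r/2-\eta,r/2+\rho))$ equal to $1$ near $[0,\rho]-\supp\Psi$. The map $g\mapsto m_g:=\hat g/\hat\Psi$ is linear and continuous from $Y$ to $\mathcal M$. We write $S[g]:=S_{m_g}$, $S_1:=S[f_1]$ and $S_2:=S[f_2]$. By Lemma \ref{lemS}(iii),
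\begin{equation}\label{read}
S[g]\Psi=g\quad\mbox{on }(0,\rho).
\end{equation}
By Lemma \ref{lemS}(ii), $S_i\Psi$ is supported in $(-\eta,\rho+\eta)$, while $S_iy$ is supported in $(r/2-\eta,2T+r)$ for $y\in\mathcal H$. These two arcs of $\T$ are disjoint.

For $\epsilon>0$, $g\in Y$ and $\lambda\in\{0,1\}$ we consider
\[
\psi:=\Psi/\epsilon,\qquad V(\phi):=\epsilon V_{m_g}(\phi)+\epsilon^2V_{m_{f_1},m_{f_2}}(\phi)+\lambda\epsilon^2\phi(0)^6 .
\]
An admissible $x$ has the form $\Psi/\epsilon+y$ with $y\in\mathcal H$, and $Kx=Ky$. By Lemma \ref{lemV} and the disjointness of the supports,
\begin{equation}\label{Jy}
J(x)=\int_0^T\Big(\frac{y'^2}2+\Theta_g\,y+\epsilon Ky\,S[g]y+\epsilon^2Ky\,(S_1y)(S_2y)+\lambda\epsilon^2y^6\Big),
\end{equation}
where $\Theta_g:=K\big(S[g]\Psi+(S_1\Psi)(S_2\Psi)\big)\in L^1$. The Euler-Lagrange equation of \eqref{Jy} is $y''=\Theta_g+\epsilon\mathcal N(\epsilon,g,y)$, where
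\begin{align*}
\mathcal N(\epsilon,g,y):={}&KS[g]y+S[g]^*(Ky)\\
&+\epsilon\big(K(S_1y)(S_2y)+S_1^*(KyS_2y)+S_2^*(KyS_1y)+6\lambda y^5\big).
\end{align*}
By Lemma \ref{lemS}(i), $\mathcal N$ is a polynomial map from $\R\times Y\times\mathcal H$ to $H^1(\T)$, hence to $Y$.

\emph{Step 2: the choice of $g$.} We solve in $Y\times\mathcal H$ the system
\[
g=f_0-\epsilon\mathcal N(\epsilon,g,y),\qquad
y(t)=u'(0)t+\int_0^t(t-s)\big(\Theta_g+\epsilon\mathcal N(\epsilon,g,y)\big)(s)\,ds .
\]
For $\epsilon=0$ this system is affine, and its linear part is triangular with the identity on the diagonal. The implicit function theorem gives a solution $(g,y)$ for small $\epsilon>0$, and this solution stays bounded as $\epsilon\to0$.

The function $y$ belongs to $W^{2,1}(0,T)$ and satisfies the Euler-Lagrange equation. On $(0,\rho)$ we have $K=1$, so \eqref{read} gives
\[
y''=g+f_1f_2+\epsilon\mathcal N=f_0+f_1f_2=u''.
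\]
Thus $y=u$ on $[0,\rho]$. We put $\zeta:=y(T)$ and $x:=\Psi/\epsilon+y$.

\emph{Step 3: minimality.} Let $x+h$ be admissible, with $M:=\|h\|_\infty>0$. There is $c>0$ such that $(a+b)^6-a^6-6a^5b\ge cb^6$ for all real $a,b$. We expand \eqref{Jy} at $y$. The terms which are linear in $h$ cancel, and we obtain
\[
J(x+h)-J(x)\ge\tfrac12\|h'\|_2^2+c\lambda\epsilon^2\|h^3\|_2^2-C\epsilon M^2-C'\epsilon^2M^3 .
\]
Here $C$ and $C'$ do not depend on $h$ or on the small number $\epsilon$, and $C'=0$ if $f_1=f_2=0$. We also have $M^2\le T\|h'\|_2^2$ and $M^4\le4\|h'\|_2\|h^3\|_2$.

If $\lambda=0$ and $\epsilon$ is small, it follows that $x$ is a strict local solution, and that it is the unique solution when $f_1=f_2=0$. This gives the assertions about degrees $3$ and $2$. If $\lambda=1$, the right side is at least
\[
\frac{M^2}{4T}+\frac{\sqrt c}4\,\epsilon M^4-C\epsilon M^2-C'\epsilon^2(M^2+M^4).
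\]
For small $\epsilon$ this is positive for all $M>0$, so $x$ is the unique solution. \qed

\subsection*{Proof of Theorem \ref{th2}}
(i) $\Rightarrow$ (ii). We adapt the proof of the Wiener-L\'evy theorem. Fix $\tau_0\in(0,T)$. Call a curve in a Banach space \emph{nuclear} on an interval if it equals $\sum_ja_j(t)z_j$ there, with continuous real functions $a_j$ and $\sum_j\|a_j\|_\infty\|z_j\|<\infty$.

The function $x-\tilde\psi$ is Lipschitz on $[-r,T]$. By (W) and a smooth cut-off, $x$ agrees on $[\tau_0-r,T]$ with a series $\sum_k\xi_ke_k$ such that $\sum_k|\xi_k|<\infty$. Taking real parts in $x(t+\theta)=\sum_k\xi_ke_k(t)e_k(\theta)$, we see that $t\mapsto x_t$ is nuclear on $[\tau_0,T]$. Adding $n+1$ terms, we obtain a nuclear representation
\[
z(t):=(t,x_t,x'(t))=\sum_ja_j(t)z_j .
\]

Let $t_0\in[\tau_0,T]$. The map $D_2F$ is analytic; let $\varrho$ be a radius of its expansion at $z(t_0)$, as in Section 2. By dominated convergence, $t_0$ has a neighborhood $U$ in $[\tau_0,T]$ such that
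\[
\sum_j\sup_U|a_j-a_j(t_0)|\,\|z_j\|<\varrho .
\]
We substitute $z(t)-z(t_0)=\sum_j(a_j(t)-a_j(t_0))z_j$ in the expansion and develop each multilinear term. This shows that $L=D_2F\circ z$ is nuclear on $U$. By a finite partition of unity, $L$ is nuclear on $[\tau_0,T]$.

We extend the scalar coefficients of $L$ by constants to $[0,\tau_0]$. By Lemma \ref{lemT}(ii), this does not change $\cT L$ on $(\tau_0,T)$. By Lemma \ref{lemT}(i) and (iii), $p'$ is on $(\tau_0,T)$ the sum of a uniformly convergent series of bounded functions which are continuous on $(0,T-r)$. As $\tau_0$ is arbitrary, (ii) follows.

The implication (ii) $\Rightarrow$ (iii) is immediate. The two remaining assertions come from the following construction, in which $n=1$.

Let $\Gamma$ be the identity or an element of $C_c^\infty(\R)$, and suppose that $\Gamma\circ\tilde\psi$ is not in $A$ near some $s_0\in(-r,0]$. Choose $0<\tau<\min\{T-r,r+s_0\}$, so that $0<\tau-s_0<r$. Choose $\eta$ and $\chi$ as in Section 5, with $\chi=1$ near $\tau-s_0$. We extend $\tilde\psi$ from $[-r,T]$ to a continuous function on $\T$ and put $z:=\Gamma\circ\tilde\psi$. Lemma \ref{lemU} applies to $z$ and gives a sequence $m$. After multiplying $m$ by a small positive number, the potential $V_m^\Gamma$ satisfies Lemma \ref{lemE}(a), so $(P)$ has a solution $x$. If $\Gamma$ is the identity and the number is small enough, $J$ is strictly convex on the admissible set, and the solution is unique.

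Extend $x$ continuously to $\T$. By Lemma \ref{lemV},
\[
x''=K\,S_m(\Gamma\circ x)+\Gamma'(x)\,S_m^*(Kx)\quad\mbox{on }(0,T).
\]
The function $\Gamma\circ x-z$ is Lipschitz on $[-r,T]$, so it agrees there with an element of $H^1(\T)$. The function $Kx$ is the sum of an element of $H^1(\T)$ and of $K(\tilde\psi-\psi(0))$, which is supported in $[-r,0]$. Since $K=1$ near $\tau$, Lemma \ref{lemS}(i) and (ii) show that $x''-S_mz$ is continuous near $\tau$. Hence the difference quotients of $x'$ at $\tau$ are unbounded.

If (W) fails, we apply this construction, with $\Gamma$ the identity, to a component of $\psi$ for which it fails. The potential does not involve the other components of $x$, which are therefore affine on $[0,T]$. So (iii) fails, and we have proved (iii) $\Rightarrow$ (i).

Finally, take $\Gamma\in C_c^\infty(\R)$ which is not analytic on $(-1,1)$. By Katznelson's theorem \cite{Kat}, there is $f\in A(\T)$ with values in $[-1,1]$ such that $\Gamma\circ f\notin A(\T)$. After a translation, $\Gamma\circ f$ is not in $A$ near $-r/2$. Let $\psi$ be the product of $f$ with a function of $C_c^\infty((-r,0))$ which equals $1$ near $-r/2$. Then $\psi$ satisfies (W), while the construction gives a smooth potential and a solution whose momentum is not differentiable at some $\tau\in(0,T-r)$. \qed

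\subsection*{Proof of Theorem \ref{th3}}
(i) The function $x$ has modulus $O(\omega)$ on $[-r,T]$, and so has the curve $\gamma(t):=x_t$. The closed convex hull $\mathcal C$ of $\gamma([0,T])$ is compact.

We separate the finite-dimensional variables $(t,v)$ from $\phi$. Take a smooth function $\varphi(t,v)$, with compact support in an open cube of $\R^{1+n}$, which equals $1$ at the points $(t,x'(t))$. We expand in the real trigonometric system $(b_l)$ of this cube, with $|b_l|\le1$:
\[
\varphi(t,v)D_2F(t,\phi,v)=\sum_lb_l(t,v)G_l(\phi).
\]
The coefficients $G_l$ are smooth. Each derivative of $F$ is bounded on the compact set where $(t,v)$ is in the closed cube and $\phi\in\mathcal C$. Repeated integration by parts in $(t,v)$ therefore gives $\sum_l\|G_l\|_{\mathcal C}<\infty$. Now $L(t)=\sum_lb_l(t,x'(t))G_l(\gamma(t))$ uniformly on $[0,T]$. We apply Proposition \ref{propmain} to each term and conclude by Lemma \ref{lemT}(iii).

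(ii) \emph{Step 1: the coefficients.} Let $\lambda_j$ be the slope of the chord of $\omega$ over $[2^{-j-1},2^{-j}]$ for $j\ge0$, and let $\lambda_{-1}:=0$. By concavity, $a_j:=2^{-j}(\lambda_j-\lambda_{j-1})\ge0$. On $[0,1]$, the function $\sum_ja_j\min\{1,2^j\delta\}$ is the piecewise affine interpolant of $\omega$ at the points $2^{-i}$. Hence
\begin{equation}\label{ramp}
\sum_ja_j\min\{1,2^j\delta\}\le\omega(\delta),\quad\mbox{with equality for }\delta=2^{-i},\ i\ge0.
\end{equation}
In particular $(c_i)$ is the convolution of $(2^{j\sigma}a_j)$ with the sequence $2^{l\sigma}\min\{1,2^{-l}\}$, which is summable over $l\in\Z$. Since (M$_q$) fails, \eqref{dyadic} gives
\begin{equation}\label{diverge}
(2^{j\sigma}a_j)\notin\ell^{2q}\ \mbox{ if }q<\infty,\qquad(2^{j/2}a_j)\notin\ell^1\ \mbox{ if }q=\infty .
\end{equation}

\emph{Step 2: the history.} As in the classical proof that Bernstein's condition is sharp, we use the Rudin-Shapiro polynomials \cite{Kah}. They provide signs $\epsilon_l$, $l\geq1$, such that $|\sum_{2^j\le l<2^{j+1}}\epsilon_le_l|\le2^{(j+1)/2}$ for all $j$. Fix an integer $N$ with $\eta:=4T/N\le r/10$, and define the $\eta$-periodic functions
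\[
\Psi:=\sum_{j\ge0}a_j2^{-j/2}\!\!\sum_{2^j\le|l|<2^{j+1}}\!\!\epsilon_{|l|}e_{Nl},\qquad
f:=\sum_{j\ge0}f_j,\quad f_j:=a_j2^{-j/2}\!\!\sum_{2^j\le|l|<2^{j+1}}\!\!e_{Nl}.
\]
The first series converges uniformly and the second one converges in $L^2$. The $j$-th term of $\Psi$ is bounded by $Ca_j$ and, by Bernstein's inequality, its derivative is bounded by $C2^ja_j$. So $\Psi$ has modulus $O(\omega)$ by \eqref{ramp}.

We claim that $f\notin L^{2q}(\T)$. If $q<\infty$ and $f\in L^{2q}$, the Littlewood-Paley inequality \cite[Chapter XV]{Zy} gives
\[
\sum_j\|f_j\|_{2q}^{2q}\le\int\Big(\sum_j|f_j|^2\Big)^q\le C\|f\|_{2q}^{2q}.
\]
But $f_j\ge ca_j2^{j/2}$ on an interval of length $c2^{-j}$, so $\|f_j\|_{2q}\ge c2^{j\sigma}a_j$. This contradicts \eqref{diverge}. If $q=\infty$ and $f$ is bounded, then its Fej\'er means at $0$ are bounded. As its Fourier coefficients are nonnegative, $\sum_j2^{j/2}a_j<\infty$, which again contradicts \eqref{diverge}.

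Let $\Lambda$ be the triangular function with support $[-2\eta,0]$ and $\Lambda(-\eta)=1$, and put $\psi:=\Lambda\Psi$ on $\T$. Its restriction to $[-r,0]$ is our history, and it has modulus $O(\omega)$. The translates of $\Lambda$ by the multiples of $\eta$ add up to $1$, so $\hat\psi(Nl)=\hat\Psi(Nl)/N$. Put $m(Nl):=N\epsilon_{|l|}$ for $l\ne0$, and $m:=0$ elsewhere. Then
\[
\sum_km(k)\hat\psi(k)e_k=f .
\]

\emph{Step 3: the potential.} Choose $\chi\in C_c^\infty((4\eta,9\eta))$ equal to $1$ near $[5\eta,8\eta]$. Put $S:=S_m$ and $U:=(5\eta,6\eta)$. By Lemma \ref{lemS}, $S\psi=f$ on $U$ and $\supp S\psi\subset(2\eta,9\eta)$. We take the potential $V_{m,m}(\phi)+\phi(0)^6$. By Lemma \ref{lemE}(b), $(P)$ has a solution for every $\zeta$.

Let $x=\psi+y$, with $y\in\mathcal H$, be any local solution. By Lemma \ref{lemV},
\[
x''=K(Sx)^2+2S^*(Kx\,Sx)+6x^5\quad\mbox{on }(0,T).
\]
We split the middle term as
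\[
S^*(Kx\,Sx)=S^*(Kx\,S\psi)+S^*(K\psi\,Sy)+S^*(Ky\,Sy).
\]
By Lemma \ref{lemS}, the first summand is supported in $(-7\eta,5\eta)$, the second one vanishes on $(0,T)$, and the third one belongs to $H^1(\T)$. Since $K=1$ on $U$, the function $x''-(f+Sy)^2$ is bounded on $U$. Moreover $Sy$ is bounded, and $f\notin L^{2q}(U)$ because $U$ is a full period of $f$. Therefore $x''\notin L^q(U)$. \qed

\begin{thebibliography}{99}
\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation spaces. An introduction}, Springer, Berlin, 1976.
\bibitem{BK} J. Blot and M. I. Kon\'e, \emph{Euler-Lagrange equation for a delay variational problem}, arXiv:1606.09079.
\bibitem{Bom} F. Bombal, \emph{Continuous multilinear operators on $C(K)$ spaces and polymeasures}, Extracta Math. {\bf 22} (2007), 127--146.
\bibitem{Bo} J.-M. Bony, \emph{Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires}, Ann. Sci. \'Ecole Norm. Sup. (4) {\bf 14} (1981), 209--246.
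\bibitem{DM} M. C. Delfour and A. Manitius, \emph{The structural operator $F$ and its role in the theory of retarded systems, I}, J. Math. Anal. Appl. {\bf 73} (1980), 466--490.
\bibitem{GIP} M. Gubinelli, P. Imkeller and N. Perkowski, \emph{A Fourier analytic approach to pathwise stochastic integration}, Electron. J. Probab. {\bf 21} (2016), no. 2.
\bibitem{Hu} D. K. Hughes, \emph{Variational and optimal control problems with delayed argument}, J. Optim. Theory Appl. {\bf 2} (1968), 1--14.
\bibitem{Kah} J.-P. Kahane, \emph{S\'eries de Fourier absolument convergentes}, Springer, Berlin, 1970.
\bibitem{KM} G. A. Kamenskii and A. D. Myshkis, \emph{Variational and boundary value problems for differential equations with deviating argument}, Equadiff IV, Lecture Notes in Math. {\bf 703}, Springer, Berlin, 1979, 179--188.
\bibitem{Kat} Y. Katznelson, \emph{Sur les fonctions op\'erant sur l'alg\`ebre des s\'eries de Fourier absolument convergentes}, C. R. Acad. Sci. Paris {\bf 247} (1958), 404--406.
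\bibitem{LKK} K. de Leeuw, J.-P. Kahane and Y. Katznelson, \emph{Sur les coefficients de Fourier des fonctions continues}, C. R. Acad. Sci. Paris S\'er. A {\bf 285} (1977), 1001--1003.
\bibitem{MT} M. Morse and W. Transue, \emph{Functionals of bounded Fr\'echet variation}, Canad. J. Math. {\bf 1} (1949), 153--165.
\bibitem{Na} F. L. Nazarov, \emph{The Bang solution of the coefficient problem}, St. Petersburg Math. J. {\bf 9} (1998), 407--419.
\bibitem{Pi} G. Pisier, \emph{Grothendieck's theorem, past and present}, Bull. Amer. Math. Soc. {\bf 49} (2012), 237--323.
\bibitem{Ul} P. L. Ul'yanov, \emph{The imbedding of certain function classes $H_p^\omega$}, Math. USSR-Izv. {\bf 2} (1968), 601--637.
\bibitem{Va} N. Th. Varopoulos, \emph{Tensor algebras and harmonic analysis}, Acta Math. {\bf 119} (1967), 51--112.
\bibitem{Zy} A. Zygmund, \emph{Trigonometric series}, second edition, Cambridge University Press, 1959.
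\end{thebibliography}
\end{document}
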